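# Decentralized Gradient Methods with Time-varying Uncoordinated Stepsizes: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Nedić introduced two decentralized gradient algorithms in which agents hide their gradients behind private, time-varying stepsizes. Their main theorem, on the algorithm with non-diminishing stepsizes, was proved through a system of three coupled recursions. This paper gives a short and self-contained proof that follows one residual, the difference between the current iterates and their next average. No matrix recursion, eigenvector, or weighted Lyapunov function is needed, and the same argument covers the algorithm with diminishing stepsizes. The proof also strengthens the main theorem: one weaker stepsize bound replaces four, and the objective values reach the optimum without assuming bounded iterates or a positive limiting stepsize.

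## I. Introduction

Many tasks in networked control, estimation, and learning require $m$ agents, each communicating only with its neighbors, to solve

$$\min_{\theta\in\mathbb R^d}F(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta),\tag{1}$$

where only agent $i$ knows $f_i$.

The method of [2] alternates averaging with local gradient steps, and it needs diminishing stepsizes to be exact. EXTRA [3] and gradient tracking [4], [5] are exact under constant stepsizes, which may differ across agents [4], [6]. For strongly convex objectives, time-varying heterogeneous parameters are treated in [7], [8]. The recent one-step Lyapunov analysis in [9] covers convex objectives, but with a common constant stepsize.

To protect privacy, Wang and Nedić [1] let every agent choose its own stepsize and gradient-mixing weights at every iteration. They proposed PDG-DS for diminishing stepsizes and PDG-NDS for non-diminishing stepsizes. Their main result [1, Theorem 3] is the convergence of PDG-NDS for smooth convex objectives. Its proof derives recursions for the optimality gap and two disagreement errors, and then finds a positive left eigenvector of the resulting $3\times3$ matrix. It also requires a second eigenvector problem for a $2\times2$ submatrix and vector versions of two lemmas of Polyak. PDG-DS receives a separate analysis [1, Theorem 1]. We know of no other proof of either theorem.

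This paper makes three contributions. 1) We prove the main theorem from one descent inequality and one bound on the accumulated disagreement. If the residuals or the gradients grew without bound, every term caused by stepsize variation or heterogeneity would be of lower order, so these terms never need explicit constants. 2) The theorem for PDG-DS follows from the same proposition in a few lines. 3) For PDG-NDS, we obtain stronger conclusions under weaker conditions.

Several ingredients come from earlier work. From [1] we keep the auxiliary variable $y^k$, the polarization of the descent term, and the idea of bounding local gradients by the optimality gap. Comparing finite-horizon energies of the disagreement and the average step is the method of Xu et al. [4], which is the closest to ours; see also the small-gain arguments in [5], [6]. Inequality (7) is a form of the inexact-oracle bound in [10] and [11, Lemma 3]. Comparing error terms with a running maximum that is assumed to diverge is familiar from adaptive control [12]. Convergence of the iterates uses the standard quasi-Fejér argument [13].

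Sec. II states the assumptions. Sec. III proves a general proposition and applies it to PDG-DS. Sec. IV proves the main theorem, and Sec. V closes the paper.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. For $v=(v_1,\dots,v_m)$ with $v_i\in\mathbb R^d$, put

$$\bar v=\frac1m\sum_i v_i,\qquad \tilde v_i=v_i-\bar v,\qquad |v|^2=\frac1m\sum_i\|v_i\|^2 .$$

For a sequence $\{v^k\}$, put $|v|_N=(\sum_{k=0}^N|v^k|^2)^{1/2}$. An $m\times m$ matrix $A$ acts on $v$ as $A\otimes I_d$, so $|Av|\le\|A\|\,|v|$. A column-stochastic matrix $B$ has nonnegative entries and unit column sums, so its Frobenius norm is at most $\sqrt m$. Thus

$$|v|^2=|\tilde v|^2+\|\bar v\|^2,\qquad |Bv|\le\sqrt m\,|v|.\tag{2}$$

## II. Problem Formulation

The agents communicate through a weight matrix $W\in\mathbb R^{m\times m}$. Our assumptions are those of [1].

**Assumption 1.** All row sums and column sums of $W$ equal one, and $\eta\triangleq\|W-\mathbf 1\mathbf 1^T/m\|<1$.

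**Assumption 2.** Each $f_i$ is convex with an $L$-Lipschitz gradient, where $L>0$, and $F$ attains its minimum $F^*$ at some $\theta^*$.

The Lipschitz condition gives the usual quadratic upper bound

$$f_i(z')\le f_i(z)+\langle\nabla f_i(z),z'-z\rangle+\tfrac L2\|z'-z\|^2 .\tag{3}$$

At iteration $k$, agent $i$ holds an estimate $x_i^k$ and a stepsize $\lambda_i^k\ge0$. With $\lambda^k=[\lambda_1^k,\dots,\lambda_m^k]^T$, we write

$$g_i^k=\nabla f_i(x_i^k),\qquad u_i^k=\lambda_i^kg_i^k,\qquad g_i^*=\nabla f_i(\theta^*),$$

$$\alpha_k=\frac1m\sum_i\lambda_i^k,\qquad \sigma_k=\|\lambda^k-\alpha_k\mathbf 1\|,\qquad \Delta_k=F(\bar x^k)-F^* .$$

If $\alpha_k=0$, then $\lambda^k=0$. Every quotient by $\alpha_k$ below then has a zero numerator and is read as zero. Throughout, $\{B^k\}$ is an arbitrary sequence of column-stochastic matrices.

## III. The Algorithm with Diminishing Stepsizes

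PDG-DS is the iteration

$$x^{k+1}=Wx^k-B^ku^k.\tag{4}$$

Averaging over the agents gives

$$\bar x^{k+1}=\bar x^k-\bar u^k.\tag{5}$$

PDG-NDS also satisfies (5), so we first study all sequences with this property.

### A. A General Convergence Result

Define the residual $e_i^k=x_i^k-\bar x^{k+1}$. By (2) and (5), it combines the disagreement and the average step:

$$|e^k|^2=|\tilde x^k|^2+\|\bar u^k\|^2.\tag{6}$$

We need one lemma about the network and one about the objective.

**Lemma 1.** *Under Assumption 1, if $v^{k+1}=Wv^k+w^k$ for all $k\ge0$, then $(1-\eta)|\tilde v|_N\le|\tilde v^0|+|\tilde w|_{N-1}$ for all $N\ge1$.*

*Proof.* We have $\tilde v^{k+1}=(W-\mathbf 1\mathbf 1^T/m)\tilde v^k+\tilde w^k$, so $|\tilde v^{k+1}|\le\eta|\tilde v^k|+|\tilde w^k|$. The triangle inequality in $\mathbb R^{N+1}$ gives $|\tilde v|_N\le|\tilde v^0|+\eta|\tilde v|_N+|\tilde w|_{N-1}$. ∎

**Lemma 2.** *Under Assumption 2, for all $k\ge 0$ and $z\in\mathbb R^d$,*

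$$F(\bar x^{k+1})-F(z)\le\langle\bar g^k,\bar x^{k+1}-z\rangle+\tfrac L2|e^k|^2,\tag{7}$$

$$|g^k-g^*|\le L|e^k|+\sqrt{2L\Delta_{k+1}}.\tag{8}$$

*Proof.* By (3) and convexity,

$$f_i(\bar x^{k+1})\le f_i(x_i^k)+\langle g_i^k,\bar x^{k+1}-x_i^k\rangle+\tfrac L2\|e_i^k\|^2,$$

$$f_i(z)\ge f_i(x_i^k)+\langle g_i^k,z-x_i^k\rangle .$$

Subtracting and averaging gives (7).

The functions $\phi_i(z)=f_i(z)-f_i(\theta^*)-\langle g_i^*,z-\theta^*\rangle$ are nonnegative and satisfy (3). Their average is $F-F^*$, because $\bar g^*=0$. Taking $z'=z-\nabla\phi_i(z)/L$ in (3) for $\phi_i$ gives $\|\nabla f_i(z)-g_i^*\|^2\le2L\phi_i(z)$. Average this at $z=\bar x^{k+1}$. Since $\|g_i^k-\nabla f_i(\bar x^{k+1})\|\le L\|e_i^k\|$, the triangle inequality gives (8). ∎

**Proposition 1.** *Let Assumption 2 hold, and let $\{x^k\}$ satisfy (5). Suppose that*

$$|\tilde x|_N\le q\,|e|_N+\Big(\sum_{k=0}^N\epsilon_k^2|g^k|^2\Big)^{1/2}+C\qquad\text{for all }N\ge1,\tag{9}$$

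*where $0\le q<1/\sqrt2$, $\sum_k\epsilon_k^2<\infty$, and $C$ is a constant. Suppose also that*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\frac{\sigma_k^2}{\alpha_k}<\infty,\qquad\alpha_k\le\frac1{2L}\ \text{ for all large }k.\tag{10}$$

*Then:*

*(a) $\sum_k|e^k|^2<\infty$ and $\{g^k\}$ is bounded. In particular, $\tilde x^k\to0$.*

*(b) $F(\bar x^k)\to F^*$, $\nabla F(\bar x^k)\to0$, and $F(x_i^k)\to F^*$ for all $i$. All accumulation points of $\{\bar x^k\}$ are optimal.*

*(c) If moreover $\sum_k\sigma_k<\infty$, then $\{\bar x^k\}$ converges to an optimal solution.*

*Proof.* Step I gives a descent inequality, and Steps II–IV prove (a)–(c).

**Step I: Descent.** Let

$$h^k=\bar u^k-\alpha_k\bar g^k=\frac1m\sum_i(\lambda_i^k-\alpha_k)g_i^k,\qquad p_k=\alpha_k\|\bar g^k\|^2+\frac{\|\bar u^k\|^2}{\alpha_k}.$$

Then $\|h^k\|\le\sigma_k|g^k|$ and $2\langle\bar g^k,\bar u^k\rangle=p_k-\|h^k\|^2/\alpha_k$. Hence (5) and (7) with $z=\bar x^k$ give

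$$2\Delta_{k+1}+p_k\le2\Delta_k+L|e^k|^2+\frac{\sigma_k^2}{\alpha_k}|g^k|^2.\tag{11}$$

**Step II: Boundedness.** Part (a) says that the nondecreasing sequence

$$M_N=|e|_N+\max_{k\le N}|g^k|$$

is bounded. Suppose instead that $M_N\to\infty$. For every summable sequence $b_k\ge0$, we then have

$$\sum_{k=0}^Nb_k|g^k|^2=o(M_N^2),\tag{12}$$

because for each fixed $K$ the sum is at most $\sum_{k<K}b_k|g^k|^2+M_N^2\sum_{k\ge K}b_k$. Summing (11) and using (12) gives

$$\max_{n\le N}\Big(2\Delta_{n+1}+\sum_{k=0}^np_k\Big)\le L|e|_N^2+o(M_N^2).\tag{13}$$

By (10), $p_k\ge2L\|\bar u^k\|^2$ for all but finitely many $k$. So (13) implies

$$\sum_{k=0}^N\|\bar u^k\|^2\le\tfrac12|e|_N^2+o(M_N^2).$$

By (9), (12), and $|e|_N\le M_N$, we also have

$$|\tilde x|_N^2\le q^2|e|_N^2+o(M_N^2).$$

By (6), the left sides of these two inequalities add up to $|e|_N^2$. Since $\frac12+q^2<1$, it follows that $|e|_N=o(M_N)$. Now (13) gives $\max_{n\le N}\Delta_{n+1}=o(M_N^2)$, and (8) gives $\max_{k\le N}|g^k|=o(M_N)$. Thus $M_N=o(M_N)$, a contradiction.

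**Step III: Optimality.** By (a) and (10), the last two terms of (11) are summable. Hence $\sum_kp_k<\infty$, and $\{\Delta_k\}$ converges by Lemma 3(i) in the Appendix.

Put $A_k=1+\sum_{j\le k}\alpha_j$. Since $\|\bar u^j\|\le\sqrt{\alpha_jp_j}$, relation (5) and the Cauchy–Schwarz inequality give $\|\bar x^{k+1}-\theta^*\|\le C'\sqrt{A_k}$ for a constant $C'$. Then (7) with $z=\theta^*$ yields

$$0\le\Delta_{k+1}\le C'\sqrt{A_k}\,\|\bar g^k\|+\tfrac L2|e^k|^2 .$$

We have $\sum_k\alpha_k\|\bar g^k\|^2<\infty$, whereas $\sum_k\alpha_k/A_k=\infty$ by Lemma 3(ii). Therefore $\liminf_kA_k\|\bar g^k\|^2=0$, and the limit of $\Delta_k$ is zero. By continuity, all accumulation points of $\{\bar x^k\}$ are optimal.

Now (8) gives $g^k\to g^*$, so $\bar g^k\to0$. Since $\tilde x^k\to0$ and the gradients are Lipschitz, both $\nabla F(\bar x^k)$ and $\nabla F(x_i^k)$ tend to zero. Finally, by convexity,

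$$F^*\le F(x_i^k)\le F(\bar x^k)+\langle\nabla F(x_i^k),\tilde x_i^k\rangle\to F^* .$$

**Step IV: Convergence of the iterates.** Let $z$ be any optimal solution, and put $d_k=\|\bar x^k-z\|$. By (7), $\langle\bar g^k,\bar x^{k+1}-z\rangle\ge-\frac L2|e^k|^2$. Using (5) and $\bar u^k=\alpha_k\bar g^k+h^k$, we get

$$d_{k+1}^2\le d_k^2-2\langle\bar u^k,\bar x^{k+1}-z\rangle\le d_k^2+L\alpha_k|e^k|^2+2\sigma_k|g^k|\,d_{k+1}.$$

Both $\alpha_k|e^k|^2$ and $\sigma_k|g^k|$ are summable. Summing shows that $D_N=\max_{k\le N}d_k$ satisfies $D_N^2\le C''(1+D_N)$ for a constant $C''$. So $\{d_k\}$ is bounded, and then it converges by Lemma 3(i) applied to $d_k^2$.

In particular, $\{\bar x^k\}$ has an accumulation point, which is optimal by (b). Taking $z$ to be this point gives $d_k\to0$. ∎

### B. Convergence Analysis

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold. Suppose that $\sum_k\lambda_i^k=\infty$ and $\sum_k(\lambda_i^k)^2<\infty$ for all $i$, and that $\sum_k\sum_{i\ne j}|\lambda_i^k-\lambda_j^k|<\infty$. Then, under PDG-DS, all $x_i^k$ converge to the same optimal solution.*

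*Proof.* Lemma 1 applied to (4), together with (2), gives (9) with $q=0$ and $\epsilon_k=\sqrt m\,\|\lambda^k\|/(1-\eta)$.

Since $\sigma_k\le\sum_{i\ne j}|\lambda_i^k-\lambda_j^k|$, we have $\sum_k\sigma_k<\infty$. Since $\sigma_k\le\|\lambda^k\|\le m\alpha_k$, we have $\sigma_k^2/\alpha_k\le m\sigma_k$. Also $\sum_k\alpha_k=\infty$ and $\alpha_k\to0$. Hence (10) holds, and parts (a) and (c) of Proposition 1 apply. ∎

**Remark 1.** The proof of this theorem in [1] uses $\nabla f_i(\theta^*)=0$ for each $i$, which holds only if the $f_i$ have a common minimizer. The proof above uses only $\sum_i\nabla f_i(\theta^*)=0$.

## IV. The Algorithm with Non-diminishing Stepsizes

PDG-NDS, in the vector form analyzed in [1], starts from an arbitrary $x^0$ and sets

$$x^1=Wx^0-u^0,\qquad x^{k+2}=2Wx^{k+1}-W^2x^k-B^k(u^{k+1}-u^k).$$

With $y^k=Wx^k-x^{k+1}$ and $s^k=u^{k+1}-u^k$, this reads

$$x^{k+1}=Wx^k-y^k,\qquad y^{k+1}=Wy^k+B^ks^k,\qquad y^0=u^0.\tag{14}$$

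Averaging and induction give $\bar y^k=\bar u^k$, so (5) holds.

### A. Convergence Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty,\qquad\sum_k\frac{\sigma_k^2}{\alpha_k}<\infty,\tag{15}$$

*and that, for all large $k$,*

$$\max_i\lambda_i^k\le\frac{(1-\eta)^2}{L\sqrt{6m}}.\tag{16}$$

*Then PDG-NDS satisfies $F(\bar x^k)\to F^*$ and $\nabla F(\bar x^k)\to0$, and for every $i$,*

$$x_i^k-\bar x^k\to0,\qquad y_i^k\to0,\qquad F(x_i^k)\to F^* .$$

*All accumulation points of $\{\bar x^k\}$ are optimal. If also $\sum_k\sigma_k<\infty$, then all $x_i^k$ converge to the same optimal solution.*

*Proof.* Conditions (15) and (16) imply (10), so we only have to verify (9). Below, $O(1)$ denotes a term bounded independently of $N$. Applying Lemma 1 to both recursions in (14) and using (2) gives

$$|\tilde x|_N\le\frac{|\tilde y|_N}{1-\eta}+O(1)\le\frac{\sqrt m}{(1-\eta)^2}\,|s|_{N-1}+O(1).\tag{17}$$

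Next, note that

$$s_i^k=\lambda_i^{k+1}(g_i^{k+1}-g_i^k)+(\lambda_i^{k+1}-\lambda_i^k)g_i^k,\qquad x^{k+1}-x^k=\tilde x^{k+1}-e^k.$$

Put $\beta_k=\sqrt m\,\|\lambda^{k+1}-\lambda^k\|/(1-\eta)^2$, which is square-summable. For all large $k$, the Lipschitz condition and (16) give

$$\frac{\sqrt m}{(1-\eta)^2}|s^k|\le\frac{|\tilde x^{k+1}|+|e^k|}{\sqrt6}+\beta_k|g^k|.$$

Substituting into (17) and using the triangle inequality, we obtain

$$|\tilde x|_N\le\frac{|\tilde x|_N+|e|_N}{\sqrt6}+\Big(\sum_{k=0}^N\beta_k^2|g^k|^2\Big)^{1/2}+O(1).$$

Solving for $|\tilde x|_N$ gives (9) with $q=1/(\sqrt6-1)$ and $\epsilon_k=\sqrt6\,q\beta_k$. Here $q^2=1/(7-\sqrt{24})<1/2$.

Proposition 1 now gives every claim except the one on $y^k$. That claim follows from part (a) and the identity $y^k=We^k-\tilde x^{k+1}$. ∎

### B. The Original Statement

**Corollary 1** ([1, Theorem 3]). *Let Assumptions 1 and 2 and condition (15) hold, and put $r=\|W-I\|$. Suppose there are $c,\delta\in(0,1)$ such that, for all large $k$,*

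$$\frac{2L}{m\alpha_k}\big(\max_i\lambda_i^k\big)^2\le1-\eta,\qquad\alpha_k\le\frac{\delta}{1+\delta},\qquad\eta+\frac{6m^2L^2}{1-\eta}\|\lambda^{k+1}\|^2\le c,$$

$$6L^2\max\{m^3r^2,m^2\}\,\|\lambda^{k+1}\|^2\le(1-\eta)^3(1-c)(1-\delta).$$

*Then the following hold for PDG-NDS.*

*(a) $\{F(\bar x^k)\}$ converges, and $\bar y^k$, $x_i^k-\bar x^k$, and $y_i^k-\bar y^k$ tend to zero for all $i$.*

*(b) If $\lim_k\alpha_k>0$, then $\nabla F(\bar x^k)\to0$. If in addition $\{\bar x^k\}$ is bounded, then its accumulation points are optimal and $F(x_i^k)\to F^*$ for all $i$.*

*Proof.* The third inequality gives $1-c\le1-\eta$. The fourth then gives $6m^2L^2\|\lambda^{k+1}\|^2\le(1-\eta)^4$, which implies (16). Apply Theorem 2. ∎

**Remark 2.** Theorem 2 needs neither of the extra conditions in (b). When the stepsizes are equal, the bound (16) is at least $m$ times the largest stepsize that Corollary 1 allows. Step IV of Proposition 1 is not needed for Corollary 1.

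**Remark 3.** The iterates can be unbounded under the conditions of Corollary 1. Take $m=2$, $d=1$, $L=1$, $W=\mathbf 1\mathbf 1^T/2$, $f_1(\theta)=\theta$, and $f_2(\theta)=-\theta$. Let $\lambda_1^k=a+\frac a{k+1}$ and $\lambda_2^k=a-\frac a{k+1}$ with $a>0$ small. All the stepsize conditions of the corollary hold, but $\bar u^k=a/(k+1)$, so $\bar x^k\to-\infty$. Hence the condition $\sum_k\sigma_k<\infty$ cannot be omitted from the last claim of Theorem 2.

**Remark 4.** The privacy arguments of [1], which we do not revisit, require that convergence survive the rescaling of finitely many stepsizes. Such a rescaling does not affect the conditions of Theorems 1 and 2.

## V. Conclusions

Both convergence theorems of Wang and Nedić follow from one proposition about the residual $x_i^k-\bar x^{k+1}$. Up to lower-order terms, the average step accounts for at most half of the energy of this residual, and the disagreement accounts for less than half. The energy is therefore finite, and convexity gives optimality. For PDG-NDS, this argument also enlarges the admissible stepsize range and removes the extra conditions previously used to obtain optimality.

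## Appendix

**Lemma 3.** *Let $t_k$, $b_k$, and $\alpha_k$ be nonnegative scalars.*

*(i) If $t_{k+1}\le t_k+b_k$ and $\sum_kb_k<\infty$, then $\{t_k\}$ converges.*

*(ii) (Abel–Dini) If $A_k=1+\sum_{j\le k}\alpha_j\to\infty$, then $\sum_k\alpha_k/A_k=\infty$.*

*Proof.* (i) The sequence $t_k+\sum_{j\ge k}b_j$ is nonnegative and nonincreasing, and $\sum_{j\ge k}b_j\to0$.

(ii) For each $n$, we have $\sum_{k=n+1}^N\alpha_k/A_k\ge1-A_n/A_N\to1$ as $N\to\infty$. So the tails of the series do not tend to zero. ∎
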